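# Exact Memory Limits of Static Passivity Conditions for Nonlinear AC Loads

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strehle et al. (2020) certify plug-and-play operation of AC microgrids through inequalities on the static voltage characteristic of each load. We determine how far these inequalities extend to loads that do not react instantaneously. We consider balanced loads whose admittance is set by a weighted average of past voltage amplitudes, with one nonnegative kernel of finite mean for both active and reactive power. The inequalities imply strict passivity, for every characteristic and on every compact voltage interval where they hold, if and only if the reciprocal of the kernel's transfer function is a Bernstein function. First-order lags qualify, but no window of finite positive length does. For every kernel outside this class, we construct an exponential load with a large exponent that satisfies the inequalities at all positive voltages, yet sustains an oscillation with a nonlinear strictly passive source. Near an operating point, the exact limit is a critical active power exponent. It equals 2 for a delay, 3 for a moving average and 4 for two equal lags. Above it, a load that satisfies the inequalities at its operating point can be linearly unstable with a linear strictly passive source.

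## 1. INTRODUCTION

In an inverter-based AC microgrid, loads and *distributed generation units* (DGUs) are connected and removed during operation. Stability should therefore follow from tests on individual components, and passivity provides such tests. Strehle et al. (2020) derive one for ZIP and exponential loads by requiring the Jacobian of the *dq* load current to have a positive definite symmetric part. Tests of this kind also appear in the framework of Strehle et al. (2022) and in the recent dissipativity framework of Ru et al. (2026).

These tests treat the load as memoryless. However, many loads respond to a voltage step like an impedance and reach their static characteristic only later (Hill, 1993; Xu and Mansour, 1994). Certificates that admit such dynamics typically either (i) test the linearized admittance of a given device at a given operating point (Dey and Kulkarni, 2021; Vorobev et al., 2026), or (ii) use energy functions for special load models on a phasor network (Davy and Hiskens, 1997). Neither approach says when the static characteristic alone suffices.

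In this paper, we answer this question for loads whose admittance follows an average of past voltage amplitudes. We first split the supply rate of such a load exactly into the static supply rate, a square, and a scalar monotone term. The last term does not involve the reactive power, and the convexity argument of O'Shea (1967) and Zames and Falb (1968) applies to it. We then construct loads and DGUs which show that the resulting class of kernels cannot be enlarged.

The closest converse results characterize the discrete-time linear maps that preserve the positivity of all monotone nonlinearities (Willems and Brockett, 1968; Su et al., 2023). Our converse concerns continuous time and needs only exponential loads. The idea of exposing a lack of passivity by a passive environment comes from converse passivity theorems (Colgate and Hogan, 1988; Khong and van der Schaft, 2018).

For this load model, our contributions are (i) the exact class of kernels for which the static inequalities remain sufficient for all loads, with an oscillating microgrid for every other kernel (Proposition 2); and (ii) for each kernel, the exact exponent up to which they remain sufficient near an operating point, with a linearly unstable microgrid for every larger exponent (Proposition 3).

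## 2. PROBLEM FORMULATION

We identify *dq* vectors with complex numbers and write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. A load with voltage $v$, amplitude $V=|v|$ and static powers $P(V)$, $Q(V)$ has the characteristic

$$y(V)=\frac{P(V)-\mathrm iQ(V)}{V^2}=g(V)-\mathrm i\,b(V).$$

A *load with memory* draws the current

$$I(t)=y(u(t))\,v(t),\qquad u(t)=(k*V)(t)=\int_{[0,\infty)}V(t-\tau)\,k(d\tau). \tag{1}$$

The point mass $k=\delta_0$ gives the static model of Strehle et al. (2020). The equilibria of a microgrid do not depend on $k$.

### 2.1 Preliminaries

**Assumption 1.** The microgrid is balanced, its *dq* frames are synchronized at frequency $\omega_0$, and it has an equilibrium with nonzero load voltages.

**Assumption 2.** Each characteristic $y$ is continuous and piecewise $C^1$. Each kernel $k$ is a probability measure on $[0,\infty)$ with finite mean $\bar\tau$.

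A star marks equilibrium values. The supply rate of a load is

$$\sigma=\langle v-v^*,\,I-I^*\rangle .$$

**Definition 1.** Let $\mathcal V\subset(0,\infty)$ be a compact interval containing $V^*$. The load is *strictly passive at $v^*$ on $\mathcal V$* if there are $\varepsilon,c>0$ such that

$$\int_0^{t_1}\sigma\,dt\ \ge\ \varepsilon\int_0^{t_1}|v-v^*|^2dt-c\,\Delta^2,\qquad \Delta=\sup_{t<0}|V(t)-V^*|, \tag{2}$$

for all $t_1\ge0$ and all Borel signals $v$ with $V(t)\in\mathcal V$ for $t\le t_1$. It is *passive* if (2) holds with $\varepsilon=0$.

The phase of $v$ is unrestricted. A periodic voltage with amplitudes in $\mathcal V$ and $\oint\sigma\,dt<0$ rules out passivity.

### 2.2 Voltage and Frequency Stability

The microgrid consists of $\pi$-model lines with positive parameters, joining nodes that carry a DGU, a load, or both. The topology is arbitrary. We call a DGU *strictly passive* if its error dynamics are

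$$\dot x=(J(x)-R)\nabla H(x)-Kj,\qquad e=K^{\mathsf T}\nabla H(x). \tag{3}$$

Here $H$ is a positive definite quadratic form, $J$ is smooth and skew-symmetric, and $R\succ0$. The signals $e$ and $j$ are the errors in the terminal voltage and the delivered current.

Let $X$ collect the errors of all line currents, node voltages and DGU states. Let $X_r$ omit the voltages of nodes without a DGU. With strictly passive DGUs, the total quadratic storage $H_{\mathrm M}(X)$ satisfies

$$\dot H_{\mathrm M}\le-\varepsilon_0|X_r|^2-\sum_{\text{loads }l}\sigma_l \tag{4}$$

for some $\varepsilon_0>0$.

**Proposition 1.** Let all DGUs be strictly passive. Let each load be strictly passive on an interval with $V_l^*$ in its interior. Then the equilibrium is asymptotically stable, with initial data measured by $|X(0)|+\max_l\Delta_l$.

**Proof.** While the load amplitudes remain in their intervals, (2) and (4) give

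$$H_{\mathrm M}(X(t_1))+\varepsilon_1\int_0^{t_1}|X|^2dt\le H_{\mathrm M}(X(0))+\sum_lc_l\Delta_l^2$$

for some $\varepsilon_1>0$. For small initial data, $X$ thus stays small and the amplitudes never leave their intervals. Since $X\in L^2$ and $\dot X$ is bounded, $X\to0$ by Barbalat's lemma. Then $u_l\to V_l^*$ and $\dot X\to0$, so the frequency of each nonzero node voltage tends to $\omega_0$. ∎

It remains to decide when (1) is strictly passive.

## 3. MODELING OF AC LOADS WITH MEMORY

### 3.1 Static Characteristics

In radial and tangential coordinates, the Jacobian of $v\mapsto y(|v|)v$ has the symmetric part

$$\begin{bmatrix}(Vg)'&-Vb'/2\\-Vb'/2&g\end{bmatrix}.$$

The conditions of Strehle et al. (2020) state that this matrix is positive definite, that is,

$$g>0,\qquad (Vb')^2<4g\,(Vg)'. \tag{5}$$

At a corner of $y$, we require (5) for both one-sided derivatives. For an exponential load with $P=P_0(V/V_0)^{n_P}$, $Q=Q_0(V/V_0)^{n_Q}$ and $P_0>0$, (5) reads

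$$(n_Q-2)^2Q^2<4(n_P-1)P^2. \tag{6}$$

The *local exponent* of a load is $n(V)=VP'(V)/P(V)$, and (5) implies $n>1$. Exponential loads have $n=n_P$. ZIP loads with nonnegative coefficients have $n\le2$.

### 3.2 Memory Kernels

Let $F(s)=\int e^{-s\tau}k(d\tau)$ and $Z=1/F-1$.

**Definition 2.** The kernel $k$ is a *Bernstein kernel* if, for $s\ge0$,

$$Z(s)=Ts+\int_{(0,\infty)}(1-e^{-s\tau})\,\nu(d\tau), \tag{7}$$

with $T\ge0$ and a nonnegative measure $\nu$ satisfying $\int\min(1,\tau)\,\nu(d\tau)<\infty$.

Equivalently, $1/F$ is a Bernstein function. These kernels are known as geometrically infinitely divisible laws in probability theory, and they arise as resolvents of completely positive Volterra kernels (Clément and Nohel, 1981). The first-order lag is the case $\nu=0$. Convex combinations of first-order lags also qualify, since the reciprocal of a nonzero Stieltjes function is a Bernstein function (Schilling et al., 2012, Ch. 7).

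**Definition 3.** The *critical exponent* of $k$ is

$$n_{\mathrm c}(k)=\inf_\omega\frac{|1-F(\mathrm i\omega)|^2}{|F(\mathrm i\omega)|^2-\operatorname{Re}F(\mathrm i\omega)}. \tag{8}$$

The infimum runs over real $\omega$ with a positive denominator, and $\inf\emptyset=\infty$.

We always have $n_{\mathrm c}\ge2$, because $|1-F|^2-2(|F|^2-\operatorname{Re}F)=1-|F|^2\ge0$.

## 4. PASSIVITY OF AC LOADS WITH MEMORY

We use two standard facts about Bernstein functions.

**Lemma 1** (Schilling et al., 2012, Chs. 1 and 3).

(a) If $Z$ has the form (7) and $\lambda>0$, then $\lambda/(\lambda+Z)$ is the Laplace transform of a probability measure on $[0,\infty)$.

(b) A finite pointwise limit of functions of the form (7) is again of that form, provided it tends to zero as $s\downarrow0$.

For any kernel $k$, a finite signed measure $k_\lambda$ with transform $\lambda/(\lambda+Z)$ satisfies

$$k_\lambda+(\lambda-1)\,k_\lambda*k=\lambda k, \tag{9}$$

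as a comparison of transforms shows.

The next lemma is the static passivity statement of Strehle et al. (2020). We include a proof because the set $\{v:|v|\in\mathcal V\}$ is not convex, so the usual Jacobian criterion for monotonicity does not apply directly.

**Lemma 2** (Static supply rate). Let (5) hold on $\mathcal V$, and let $|w|,V^*\in\mathcal V$. Then

$$\sigma_0(w):=\langle w-v^*,\,y(|w|)w-I^*\rangle\ge0 .$$

**Proof.** Put $u=|w|$ and evaluate $P,y,g,b$ at $u$. Expanding gives

$$\sigma_0(w)=P+P^*-\operatorname{Re}\big(\overline{v^*}\,w\,(y+\overline{y^*})\big)\ge P+P^*-uV^*|y+\overline{y^*}|.$$

Moreover,

$$\Big(\frac{P+P^*}{uV^*}\Big)^2-|y+\overline{y^*}|^2=\big((ug)^2-(V^*g^*)^2\big)\Big(\frac1{V^{*2}}-\frac1{u^2}\Big)-(b-b^*)^2 .$$

By (5), $b'^2<\big((Vg)^2\big)'\,(-V^{-2})'$, and both factors are positive. Integrating $b'$ between $V^*$ and $u$ and applying the Cauchy–Schwarz inequality shows that the right-hand side is nonnegative. ∎

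Both of our sufficiency proofs rest on the following identity. Define

$$\Psi(u)=\frac{P(u)-P^*}{u},\qquad \Phi(u)=\int_{V^*}^u\Psi(r)\,dr .$$

**Lemma 3** (Splitting of the supply rate). For $u,V>0$, let $w=uv/V$ be the voltage with the present phase and the remembered amplitude. Then

$$\sigma=\frac Vu\,\sigma_0(w)+g(u)(V-u)^2+\Psi(u)(V-u). \tag{10}$$

If (5) holds on $\mathcal V$, then $\Phi$ is convex and nonnegative on $\mathcal V$.

**Proof.** Put $\rho=V/u$ and $m=\langle w,I^*\rangle+\langle v^*,y(u)w\rangle$. Since $v=\rho w$,

$$\sigma=\rho^2P(u)+P^*-\rho m,\qquad \sigma_0(w)=P(u)+P^*-m .$$

Hence

$$\sigma-\rho\,\sigma_0(w)=(\rho-1)^2P(u)+(\rho-1)(P(u)-P^*),$$

which is (10). Finally, $\Psi(u)=ug(u)-P^*/u$ is increasing by (5) and vanishes at $V^*$. ∎

For the converse, we show that every kernel outside the Bernstein class violates a maximum principle. The argument adapts the classical construction of Markov resolvents (Ethier and Kurtz, 1986, Sec. 4.2).

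**Lemma 4** (Failure of the maximum principle). If $k$ is not a Bernstein kernel, there is a smooth, real, periodic $f$ such that $f<k*f$ at every global maximizer of $k*f$.

**Proof.** Suppose there is no such $f$. We show by induction that $\lambda/(\lambda+Z)$ is the transform of a probability measure $k_\lambda$ for $\lambda=(3/2)^m$, $m\ge0$. We start with $k_1=k$.

Given $k_\lambda$, let $\mu=3\lambda/2$ and

$$k_\mu=\frac32\sum_{r\ge0}\Big(-\frac12\Big)^r k_\lambda^{*(r+1)} .$$

This is a finite signed measure of total mass one, with transform $\mu/(\mu+Z)$.

Take a smooth periodic $h\le0$, and put $U=k_\mu*h$ and $f=U+\mu(h-U)$. By (9), $k*f=U$. By supposition, $f\ge U$ at some global maximizer of $U$. At that point $U\le h\le0$, so $U\le0$ everywhere.

Every smooth, compactly supported $h\le0$ is a bounded pointwise limit of smooth periodic nonpositive functions. Thus $k_\mu*h\le0$ for these $h$ too. Hence $k_\mu\ge0$, which completes the induction.

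The functions

$$\lambda\int(1-e^{-s\tau})\,k_\lambda(d\tau)=\frac{\lambda Z(s)}{\lambda+Z(s)}$$

have the form (7) and converge to $Z$. By Lemma 1(b), $k$ is a Bernstein kernel, a contradiction. ∎

### 4.1 The Exact Class of Kernels

All counterexamples are given in per-unit values with $v^*=V_0=1$.

**Proposition 2.** Let $k$ satisfy Assumption 2.

(a) Suppose $k$ is a Bernstein kernel. Then every load (1) that satisfies (5) on a compact interval $\mathcal V\subset(0,\infty)$ is strictly passive on $\mathcal V$, at every $v^*$ with $V^*\in\mathcal V$.

(b) Suppose $k$ is not a Bernstein kernel, and let $0<\delta<1$. For all sufficiently large $n$, the load $P=V^n$, $Q=0$ satisfies (5) for all $V>0$ but is not passive on $[1-\delta,1+\delta]$. Connected to a suitable nonlinear strictly passive DGU of order four, it has a nonconstant periodic solution with $|v-1|\le\delta$.

**Proof.** (a) Let $\Phi_0=\sup_{t<0}\Phi(V(t))$. By Jensen's inequality, $\Phi(u(t))\le\Phi_0$ for $t<0$. For $\tau\ge0$, convexity and nonnegativity of $\Phi$ give

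$$\int_0^{t_1}\Psi(u(t))\big(u(t)-u(t-\tau)\big)dt\ \ge\ \int_0^{t_1}\big(\Phi(u(t))-\Phi(u(t-\tau))\big)dt\ \ge\ -\tau\Phi_0 .$$

The probability measure $k_\lambda$ from Lemma 1(a) has mean $Z'(0^+)/\lambda=\bar\tau/\lambda$. By (9),

$$\lambda(u-k_\lambda*u)=k_\lambda*(V-u).$$

Integrating the preceding inequality against $\lambda k_\lambda(d\tau)$ therefore yields

$$\int_0^{t_1}\Psi(u)\,\big(k_\lambda*(V-u)\big)\,dt\ge-\bar\tau\Phi_0 .$$

As $\lambda\to\infty$, the mean of $k_\lambda$ tends to zero, so $k_\lambda*(V-u)\to V-u$ in $L^1[0,t_1]$. Since $\Psi(u)$ is bounded, we may pass to the limit. Lemmas 2 and 3 then give

$$\int_0^{t_1}\sigma\,dt\ge-\bar\tau\Phi_0 . \tag{11}$$

As $\Psi$ is Lipschitz on $\mathcal V$, $\Phi_0$ is at most a constant times $\Delta^2$.

By compactness, $y-\varepsilon$ also satisfies (5) on $\mathcal V$ for small $\varepsilon>0$. Its supply rate is $\sigma-\varepsilon|v-v^*|^2$, so applying (11) to it proves (2).

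(b) *The voltage.* Take $f$ from Lemma 4, and let $U=k*f$ and $M=\max U$. By compactness, there is $\eta>0$ such that $f\le M-2\eta$ wherever $U\ge M-\eta$. Choose the real voltage

$$v=V=1+\kappa(f-M+\eta),$$

with $\kappa>0$ so small that $|V-1|\le\delta$. Then $u=1+\kappa(U-M+\eta)$. Thus $u>1$ on an interval, and $V\le1-\kappa\eta$ wherever $u\ge1$.

The load satisfies (6) for $n>1$, and

$$\sigma=(V-1)V\,u^{n-2}+1-V .$$

This is bounded above uniformly in $t$ and $n\ge2$. Wherever $u>1$, it tends to $-\infty$ as $n\to\infty$. Hence $\oint\sigma\,dt<0$ for all large $n$, and the load is not passive.

*The DGU.* Fix such an $n$. Let $t_{\mathrm p}$ be a period of $v$, and put $e=v-1$ and $j=I-1$. For $r>0$, let $E(t)$ be the periodic solution of

$$\dot E=-2rE-\sigma .$$

Its mean tends to $+\infty$ as $r\downarrow0$. Also $|2rE|\le\max|\sigma|$, so $|\dot E|\le2\max|\sigma|$. We can thus fix $r$ with $2E>|e|^2$ throughout. Define the smooth closed curve

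$$x(t)=(e,\xi)\in\mathbb C^2\cong\mathbb R^4,\qquad \xi=\sqrt{2E-|e|^2}\,\exp(2\pi\mathrm it/t_{\mathrm p}),$$

and put $a=\dot x+rx+(j,0)$. Since $|x|^2=2E$, we have $x^{\mathsf T}a=\dot E+2rE+\sigma=0$. The skew-symmetric matrix

$$J=\frac{ax^{\mathsf T}-xa^{\mathsf T}}{|x|^2}$$

therefore satisfies $Jx=a$.

Along the curve, $\arg\xi$ determines $t$ modulo $t_{\mathrm p}$. We regard $J$ as a function of $\arg\xi$ and multiply it by a smooth cutoff that vanishes near $\xi=0$ and equals one on the curve. This defines a DGU (3) with $H=|x|^2/2$, $R$ equal to $r$ times the identity, and $Kj=(j,0)$. By construction, $x(t)$ is a periodic solution of its interconnection with the load. The voltage is nonconstant, since constant voltages have $\sigma\ge0$. ∎

With the static load in its place, the same microgrid satisfies $\dot H\le-2rH$ and is globally exponentially stable. The oscillation is thus caused by the memory alone.

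**Corollary 1.** Let all DGUs be strictly passive and all kernels be Bernstein kernels. Let each characteristic satisfy Assumption 2 and (5) on $[0,\infty)$. Then every solution whose past load amplitudes are bounded and bounded away from zero converges to the equilibrium.

**Proof.** The right-hand side of (11) depends only on the past. Hence (11) extends to voltages that approach or pass through zero: replace $v$ by $\delta$ wherever $|v|<\delta$, and let $\delta\downarrow0$.

By (4) and (11), $X$ is bounded. All amplitudes therefore lie in some interval $[0,V_{\max}]$, on which each $y_l-\varepsilon$ satisfies (5) for small $\varepsilon$. Applying (11) to these characteristics gives $X\in L^2$. We conclude as in Proposition 1. ∎

**Remark 1.** For the lag $T\dot u=V-u$, (10) gives the explicit storage function

$$T\,\Phi(u)=T\int_{V^*}^{u}\frac{P(r)-P^*}{r}\,dr .$$

It does not depend on $Q$. Only the remembered amplitude $u$ has to stay in $\mathcal V$.

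**Remark 2.** The only Bernstein kernel with bounded support is $\delta_0$. Indeed, (9) gives $2k=k_2+k_2*k$. If $k$ has bounded support, comparing the right endpoints of the supports forces $k_2=\delta_0$, and hence $k=\delta_0$.

### 4.2 The Exact Range of Exponents

Proposition 2(b) uses large exponents and a nonlinear DGU. We now determine which exponents a given kernel tolerates near an operating point. Here linear DGUs suffice for the counterexamples.

**Proposition 3.** Let $k$ satisfy Assumption 2.

(a) Let $y$ be $C^1$ near $V^*$ and satisfy (5) at $V^*$, with $n(V^*)\le n_{\mathrm c}(k)$. Then the load is strictly passive at $v^*$ on an interval with $V^*$ in its interior.

(b) For every $n>n_{\mathrm c}(k)$, there is an exponential load with $n_P=n$ and positive parameters that satisfies (5) at $V^*=1$ but is not passive on any neighborhood of $1$. There is also a linear strictly passive DGU whose interconnection with this load has a linearization with an exponentially growing solution.

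**Proof.** (a) Normalize $V^*=g^*=1$, and write $n=n(1)$, $\tilde u=u-1$ and $d=V-u$. Then $\Psi'(1)=n$.

Choose $c\in(0,n-1)$ so small that $y-2c$ satisfies (5) near $1$. Lemma 2, applied to $y-2c$, gives $\sigma_0(w)\ge2c|w-v^*|^2$. On a small interval $\mathcal V$ we have $V/u\ge1/2$, so (10) yields

$$\sigma\ge c|w-v^*|^2+d^2+n\tilde ud-o(1)\,(d^2+\tilde u^2), \tag{12}$$

where $o(1)\to0$ as $\mathcal V$ shrinks to $\{1\}$.

On the imaginary axis, the function

$$|1-F|^2+n(\operatorname{Re}F-|F|^2)+c|F|^2$$

is at least $c|F|^2$, because $n\le n_{\mathrm c}$. It is close to one when $|F|$ is small, so it has a positive lower bound. For small $\varepsilon\in(0,c/2)$, Parseval's identity thus shows that the form

$$\Pi(d,\tilde u)=(1-3\varepsilon)d^2+n\tilde ud+(c-3\varepsilon)\tilde u^2$$

satisfies $\int_{\mathbb R}\Pi(h-k*h,\,k*h)\,dt\ge0$ for every real $h\in L^2$.

Take $h=(V-1)\mathbf 1_{[0,t_1]}$. The integrand vanishes for $t<0$. For $t>t_1$, it equals $(1-n+c-6\varepsilon)(k*h)^2\le0$. Its integral over $[0,t_1]$ is therefore nonnegative.

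On $[0,t_1]$ we have $k*h=\tilde u-p$ and $h-k*h=d+p$, where $p$ is the contribution of the past. Since $|p(t)|\le\Delta\,k((t,\infty))$, we have $\int_0^\infty p^2dt\le\bar\tau\Delta^2$. By Young's inequality, there is a constant $c_1$ with

$$\int_0^{t_1}\Pi(d,\tilde u)\,dt\ge-\varepsilon\int_0^{t_1}(d^2+\tilde u^2)\,dt-c_1\Delta^2 . \tag{13}$$

Shrink $\mathcal V$ until the $o(1)$ factor in (12) is at most $\varepsilon$. Since $|w-v^*|\ge|\tilde u|$,

$$\sigma\ge\Pi(d,\tilde u)+2\varepsilon\big(|w-v^*|^2+d^2\big).$$

Together with (13) and $|v-v^*|^2\le2|w-v^*|^2+2d^2$, this proves (2).

(b) *The characteristic equation.* Choose $\omega>0$ at which the quotient in (8) has a positive denominator and is smaller than $n$. Write $W=1/F(\mathrm i\omega)=\alpha+\mathrm i\beta$. Then $|W-1|^2<n(1-\alpha)$, so

$$\alpha<1,\qquad |W|^2+(n-2)\alpha<n-1 . \tag{14}$$

Consider $P=V^n$ and $Q=qV^{2+\zeta}$ with $q>0$ and $\zeta>-2$. At $V=1$, (6) reads $\zeta^2q^2<4(n-1)$. The linearized *dq* admittance of the load is

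$$\begin{bmatrix}1+(n-2)F(s)&q\\-q(1+\zeta F(s))&1\end{bmatrix}. \tag{15}$$

Connect a DGU with the same scalar admittance $Y_{\mathrm D}(s)$ on both axes, and put $A=1+Y_{\mathrm D}(s)$. The characteristic equation is

$$A^2+(n-2)F(s)A+q^2\big(1+\zeta F(s)\big)=0 . \tag{16}$$

*The load.* We find $q$ and $\zeta$ with $\zeta^2q^2=4(n-1)$ for which (16), at $s=\mathrm i\omega$, has a root with $\operatorname{Re}A>1$.

If $\alpha\ne0$, take $\zeta=-2\alpha$ and $q^2=(n-1)/\alpha^2$. With $B=WA$, (16) becomes

$$B^2+(n-2)B-q^2|W|^2=0 .$$

This polynomial has real roots of opposite signs. By (14), it is negative at $B_0=|W|^2/\alpha$. One root therefore satisfies $B/B_0>1$, and for this root $\operatorname{Re}A=B/B_0>1$.

If $\alpha=0$, take $\zeta=2\sqrt{n-1}/q$ and let $q\to\infty$. The roots are

$$A=-\frac{n-2}{2W}\pm\mathrm i\Big(q+\frac{\sqrt{n-1}}{W}\Big)+O(1/q).$$

Their real parts tend to $\pm\sqrt{n-1}/\beta$. By (14), one of them exceeds one for large $q$.

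In both cases, we now fix $\zeta$ and decrease $q$ slightly. Then (6) holds at $V=1$, and a root $A_0$ with $\operatorname{Re}A_0>1$ persists.

*The DGU.* Let $s_\gamma=\gamma+\mathrm i\omega$. At $s=s_\gamma$, (16) has a root $A_\gamma$ with $A_\gamma\to A_0$ as $\gamma\downarrow0$. Consider a capacitor under proportional and leaky integral voltage control,

$$C\dot e=-Ge-\xi-j,\qquad L\dot\xi=e-\gamma L\xi .$$

For $C,G,L,\gamma>0$, this is a strictly passive DGU with

$$Y_{\mathrm D}(s)=Cs+G+\frac1{L(s+\gamma)} .$$

Fix $L>0$ with $\operatorname{Im}A_0+1/(L\omega)>0$. The equation $Y_{\mathrm D}(s_\gamma)=A_\gamma-1$ determines real numbers $C$ and $G$. As $\gamma\downarrow0$,

$$C\to\frac{\operatorname{Im}A_0+1/(L\omega)}{\omega}>0,\qquad G\to\operatorname{Re}A_0-1>0 .$$

For small $\gamma>0$, the DGU is thus strictly passive and the linearized interconnection has a solution growing like $e^{\gamma t}$.

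If the load were passive on a neighborhood of $1$, scaling signals toward the equilibrium in (2) would show that its linearization is passive. The energy balance of the DGU would then bound this solution, a contradiction. ∎

## 5. EXAMPLES

Table 1 evaluates both limits for common kernels.

**Table 1. Limits for common kernels** ($T>0$)

| Memory | $F(s)$ | Bernstein kernel | $n_{\mathrm c}$ |
|---|---|---|---|
| First-order lag | $1/(1+sT)$ | yes | $\infty$ |
| Two-sample average | $(1+e^{-sT})/2$ | no | $\infty$ |
| Two equal lags in series | $1/(1+sT)^2$ | no | $4$ |
| Moving average | $(1-e^{-sT})/(sT)$ | no | $3$ |
| Delay | $e^{-sT}$ | no | $2$ |

To verify the entries, put $\theta=\omega T$. The first two rows have $\operatorname{Re}F=|F|^2$. The quotient in (8) is $4+\theta^2$ for two lags and $2$ for the delay. For the moving average,

$$|1-F|^2-3(|F|^2-\operatorname{Re}F)=\frac{\theta^2+\theta\sin\theta-4+4\cos\theta}{\theta^2}=\sum_{m\ge3}(-1)^{m-1}\frac{2m-4}{(2m)!}\,\theta^{2m-2}.$$

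This is positive for $0<\theta\le4$, where the terms of the alternating series decrease. It is also positive for $\theta\ge4$, where $\theta^2-\theta-8>0$. Near zero it is $O(\theta^4)$, while $|F|^2-\operatorname{Re}F\sim\theta^2/12$. Hence $n_{\mathrm c}=3$. The entries "no" follow from Remark 2 and, for two lags, from the fact that (7) is concave in $s$.

The second row shows that the two limits differ. With a two-sample average, every $C^1$ load satisfying (5) is strictly passive near each operating point, yet Proposition 2(b) gives a sustained oscillation.

**Example 1** (Global convergence). The first exponential load simulated by Strehle et al. (2020) has $P_0=5.5$ kW, $Q_0=3.7$ kvar, $n_P=1.7$, $n_Q=0.7$ and $V_0=400$ V. It satisfies (6) above approximately $209$ V. If its admittance is held at $y(0.7V_0)$ below $0.7V_0$, then (5) holds on $[0,\infty)$. Corollary 1 then gives global convergence for any microgrid of such loads and strictly passive DGUs, with an arbitrary first-order lag at each load.

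**Example 2** (Instability on a single line). The value $n_{\mathrm c}=2$ for a delay $T$ is already sharp in the test circuit of Strehle et al. (2020), where an ideal source feeds one load through one $\pi$-line. Take $P=V^n$ and $Q=V^4$ with any $n>2$, so that (6) holds at $V=1$. Choose the source voltage so that $v^*=1$.

For a line of length $\ell$ with parameters $R',L',C'$ per unit length, the network's *dq* admittance is a normal matrix with eigenvalues $Y_\ell(s\pm\mathrm i\omega_0)$, where

$$Y_\ell(s)=\frac{\ell C's}{2}+\frac1{\ell(R'+L's)} .$$

Put $\Omega_m=(2m+1)\pi/T$ and $\ell_m=\sqrt{2/(L'C')}/\Omega_m$. As $m\to\infty$, $Y_{\ell_m}(\mathrm i\Omega_m+z)\to0$ locally uniformly in $z$. By (15), the characteristic determinant at $s=\mathrm i\Omega_m+z$ converges to $2-ne^{-zT}$. By Hurwitz's theorem, the circuit is linearly unstable for large $m$, with a root whose real part tends to $\ln(n/2)/T$.

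**Example 3** (A ZIP load under large voltage swings). Since $n\le2\le n_{\mathrm c}$, Proposition 3(a) covers every ZIP load with nonnegative coefficients that satisfies (5), whatever its kernel. Its restriction to a neighborhood cannot be dropped.

The load $P=V^2$, $Q=1.399\,V$ satisfies (5) for all $V\ge0.7$. Give it a delay $T$, and let $V$ alternate between $0.7$ and $1.05$ on intervals of length $T$. On each interval, choose the phase that minimizes $\sigma$. Then

$$\sigma=V^2+1-V\sqrt{4+1.399^2(1/u-1)^2}.$$

The values at $(V,u)=(1.05,0.7)$ and $(0.7,1.05)$ sum to $3.5925-3.5931\ldots<0$. The load is therefore not passive on $[0.7,1.05]$.

## 6. CONCLUSION

For loads of the form (1), we determined how much memory the static conditions of Strehle et al. (2020) tolerate. They remain sufficient for all characteristics, on every compact interval where they hold, exactly for Bernstein kernels. For an arbitrary kernel, they remain sufficient near an operating point exactly up to the exponent (8).

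Two questions remain open. The oscillation in Proposition 2(b) uses a nonlinear DGU, so microgrids with only linear DGUs may tolerate more kernels. Recovery models with separate states for active and reactive power are not covered by (1).
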